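\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\WW}{\mathbb W}
\newcommand{\PSD}{\mathbb S_+^n}
\newcommand{\mc}{\mathcal}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hxi}{\widehat\xi}
\newcommand{\mh}{\widehat m}
\newcommand{\sh}{\widehat s}
\newcommand{\half}{\frac12}
\DeclareMathOperator{\Tr}{Tr}

\title{An Elementary Proof of the Gelbrich Risk Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
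Nguyen, Shafiee, Filipovi\'c and Kuhn showed that the worst-case risk of a
portfolio over a Gelbrich ambiguity set is a mean-standard deviation
functional plus a norm penalty. We give a short proof of their theorem in
full generality, including structural information and singular covariance
matrices. A rank-one update of a covariance factor produces every loss
distribution that the ambiguity set allows, and what remains is to maximize
a linear function over a disc. The only tools are the polar decomposition and
the Cauchy--Schwarz inequality. The proof also yields the worst-case moments
and a formula for negative standard risk coefficients.
\end{abstract}

\maketitle

\section{Introduction}

An investor who estimates the mean $\hmu$ and the covariance matrix $\hS$ of
asset returns from data can be wrong in two ways. The estimates may be
inaccurate, and they leave the shape of the return distribution open.
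Nguyen, Shafiee, Filipovi\'c and Kuhn~\cite{NSFK} guard against both errors by
maximizing risk over all distributions of a prescribed structure whose
moments lie within Gelbrich distance~$\rho$ of the estimates. Their main result
\cite[Theorem~5]{NSFK} evaluates this worst-case risk for a portfolio $w$ as
\[
  -\hmu^\top w+\alpha\sqrt{w^\top\hS w}+\rho\sqrt{1+\alpha^2}\,\|w\|,
\]
where the scalar $\alpha$ summarizes the risk measure and the structure. The
formula covers value-at-risk and conditional value-at-risk, and it has since
found use in stochastic control~\cite{PT,SCBZ}.

The proof in \cite{NSFK} has two layers. The inner layer fixes the moments and
shows that $\alpha$ does not depend on them. The outer layer maximizes over
the moments. It applies Lagrangian duality twice, makes a nonlinear change of
matrix variables, solves a Lyapunov equation and invokes the Sherman--Morrison
formula. Singular $\hS$ is then reached through Berge's maximum theorem. The
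derivation in the survey \cite[Proposition~6.11]{KSW} starts from the same
two layers.

In this paper we replace both layers with one construction. Given a standardized
univariate distribution compatible with the structure, fill a vector $\zeta$
with independent draws from it. Choose a factorization $\hS=BB^\top$ in which
the portfolio loads on the first column of $B$ only. If the returns are
$\hmu+B\zeta$, then the loss is an affine function of $\zeta_1$. Moving $\hmu$
along $w$ changes its mean, moving the first column of $B$ along $w$ changes
its standard deviation, and the Gelbrich distance travelled is at most the
Euclidean length of the combined move. By the Cauchy--Schwarz inequality, no
other move does better. The worst-case risk is therefore the maximum of a
linear function of two real variables over a disc. No matrix is inverted and
no limit is taken, so singular $\hS$ needs no separate treatment.

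Several earlier ideas enter this argument. For fixed moments, Popescu
\cite{Pop} proved that every univariate distribution with the matching mean and
variance occurs as a portfolio loss. Yu, Li, Schuurmans and Szepesv\'ari
\cite{YLSS} extended this to structured families by means of affine maps and
independent sums. We use these two operations as well, as does
\cite[Proposition~4]{NSFK}. The expression of the Gelbrich distance through
covariance factors is classical; see \cite[Theorem~1]{BJL} and the
closely related \cite{DL,OP}. Pan and Faulwasser \cite[Lemma~1]{PF} use
factors to parametrize Gelbrich ambiguity sets with $\hS\succ0$. Sun, Cescon,
Bartos and Zeilinger \cite[Lemma~2]{SCBZ} enclose the linear image of a
Gelbrich ball in another Gelbrich ball, which corresponds to the first
half of our Proposition~\ref{prop:projection}.

The closest relatives of that proposition are the theorems that project an
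unstructured Wasserstein ball onto a univariate one; see
\cite[Theorem~5]{MWW}, \cite[Proposition~1]{WLM} and \cite[Theorem~6]{ALCD}.
The idea of perturbing returns along $w$ is familiar from this setting, and
it is visible in the worst-case moments of \cite[Proposition~6]{NSFK}. One could
use those theorems to avoid duality in the outer layer. That route, however,
passes from Wasserstein balls to moments through Gelbrich's bound and its
equality case \cite{Gel}, \cite[Proposition~1]{NSFK}, needs a further argument
for singular $\hS$, and leaves the inner layer to be proved. Our contribution is
the observation that a single update of a factor does all of this work at once.
Optimal transport plays no part in our proof of the formula.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:geometry}
determines the loss distributions allowed by a Gelbrich ambiguity set and
recovers its relation to the Wasserstein ambiguity set
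\cite[Theorem~3]{NSFK}. Section~\ref{sec:risk} derives the formula and two
by-products. The appendix contains all proofs. They use no result
from~\cite{NSFK}, and the only cited result they rely on is the polar
decomposition.

\medskip
\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for
the Frobenius norm, $e_1,\dots,e_n$ for the standard basis of $\R^n$ and $\PSD$
for the symmetric positive semidefinite $n\times n$ matrices. The set $\mc L_0$
consists of the Borel functions $\R^n\to\R$, the set $\mc M$ of the Borel
probability distributions on $\R^n$, and $\mc M_2\subseteq\mc M$ of those with
finite second moments. We use the conventions $\sup\emptyset=-\infty$ and
$0\cdot\infty=0$.

\section{Problem Statement}\label{sec:problem}

We work in the model of \cite{NSFK}. A portfolio $w\in\R^n$ incurs the loss
$-w^\top\xi$, where $\xi\in\R^n$ is the random vector of asset returns. To each
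candidate distribution $\QQ\in\mc M$ of $\xi$ belongs a risk measure
$\mc R_\QQ:\mc L_0\to\R\cup\{+\infty\}$. The task is to compute the supremum of
$\mc R_\QQ(-w^\top\xi)$ over all $\QQ$ that agree with two kinds of information.

\subsection{Structural Information}

Knowledge about the shape of the distribution is expressed through closure
properties.

\begin{definition}[Structural ambiguity sets]
A set $\mc S\subseteq\mc M_2$ is a structural ambiguity set if it is closed
under pushforwards by the maps $\xi\mapsto T\xi+b$ with $T\in\PSD$ and
$b\in\R^n$. It is generated by $\hP\in\mc M_2$ if it consists of all such
pushforwards of $\hP$. It is stable if it is closed under convolutions and
under pushforwards by all affine maps $\R^n\to\R^n$.
\end{definition}

Examples of stable sets are $\mc M_2$ and its symmetric, log-concave and Gaussian
subfamilies. The Chebyshev ambiguity set $\mc C(\mu,\Sigma)$ comprises the members
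of $\mc S$ with mean $\mu$ and covariance matrix $\Sigma$.

\subsection{Statistical Information}

The data supply estimates $(\hmu,\hS)\in\R^n\times\PSD$ and an error tolerance
$\rho\ge0$.

\begin{definition}[Gelbrich distance and ambiguity set]
The Gelbrich distance $\GG\ge0$ on $\R^n\times\PSD$ is determined by
\[
  \GG^2\big((\mu,\Sigma),(\hmu,\hS)\big)
  =\|\mu-\hmu\|^2+\Tr\Big[\Sigma+\hS-2\big(\hS^\half\Sigma\hS^\half\big)^\half\Big].
\]
The Gelbrich ambiguity set $\mc G_\rho(\hmu,\hS)$ consists of all $\QQ\in\mc S$
whose mean $\mu$ and covariance matrix $\Sigma$ satisfy
$\GG((\mu,\Sigma),(\hmu,\hS))\le\rho$.
\end{definition}

For comparison, let $\hP\in\mc S$ be a nominal distribution with mean $\hmu$ and
covariance matrix $\hS$. The squared Wasserstein distance $\WW^2(\QQ,\hP)$ is the
infimum of $\EE\|\xi-\hxi\|^2$ over all couplings of $\xi\sim\QQ$ and
$\hxi\sim\hP$, and the Wasserstein ambiguity set is
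$\mc W_\rho(\hP)=\{\QQ\in\mc S:\WW(\QQ,\hP)\le\rho\}$. The worst-case risks over
$\mc G_\rho(\hmu,\hS)$ and $\mc W_\rho(\hP)$ are called the \emph{Gelbrich risk}
and the \emph{Wasserstein risk}.

\section{Geometry of the Gelbrich Ambiguity Set}\label{sec:geometry}

\subsection{Projection onto a Portfolio}

All we need to know about $\GG$ is that it is a Euclidean distance between
means and covariance factors. This is well known, and we include its short
proof in the appendix.

\begin{lemma}[{Factor representation, cf.\ \cite[Theorem~1]{BJL}}]\label{lem:factor}
If $k\ge n$ and $B\in\R^{n\times k}$ satisfies $BB^\top=\hS$, then for all
$(\mu,\Sigma)\in\R^n\times\PSD$ we have
\[
  \GG^2\big((\mu,\Sigma),(\hmu,\hS)\big)=\|\mu-\hmu\|^2
  +\min\big\{\|A-B\|_F^2: A\in\R^{n\times k},\ AA^\top=\Sigma\big\}.
\]
\end{lemma}

Let $\mc Z$ be the class of random variables with mean $0$ and variance $1$ that
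are distributed as $c^\top\eta+d$ for some $c\in\R^n$, $d\in\R$ and some random
vector $\eta$ with distribution in $\mc S$. This class depends on $\mc S$ alone.
It is empty only if $\mc S$ contains nothing but Dirac distributions. For a
portfolio $w$, put $\mh=-\hmu^\top w$ and $\sh=(w^\top\hS w)^{1/2}$, and define the
truncated disc
\[
  \mc D=\big\{(m,s)\in\R\times[0,\infty):(m-\mh)^2+(s-\sh)^2\le\rho^2\|w\|^2\big\}.
\]
The next proposition is the core of the paper.

\begin{proposition}[Loss distributions under Gelbrich ambiguity]\label{prop:projection}
Let $\mc S$ be stable and $\mc Z\neq\emptyset$. As $\QQ$ ranges over
$\mc G_\rho(\hmu,\hS)$, the distribution of $-w^\top\xi$ ranges exactly over the
distributions of $m+sZ$ with $(m,s)\in\mc D$ and $Z\in\mc Z$.
\end{proposition}

\subsection{Comparison with the Wasserstein Ambiguity Set}

Lemma~\ref{lem:factor} also gives quick access to \cite[Theorem~3]{NSFK}, which
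rests on the work of Gelbrich~\cite{Gel}. The argument is standard, and it does
not need the hypothesis $\hS\succ0$ made in~\cite{NSFK}. We use this result only
for the last sentence of Theorem~\ref{thm:main}.

\begin{theorem}[Gelbrich versus Wasserstein ambiguity]\label{thm:wasserstein}
For every structural ambiguity set $\mc S$ we have
$\mc W_\rho(\hP)\subseteq\mc G_\rho(\hmu,\hS)$. The two sets are equal if $\mc S$ is
generated by $\hP$.
\end{theorem}

\section{Gelbrich Risk of Linear Portfolio Losses}\label{sec:risk}

\subsection{The Closed-Form Expression}

We first recall the hypotheses on the risk measures and the meaning of
$\alpha$.

\begin{definition}[Properties of risk measures]
The family $\{\mc R_\QQ\}_{\QQ\in\mc M}$ is law-invariant if $\mc R_\QQ(\ell)$
depends on $(\QQ,\ell)$ only through the distribution of $\ell(\xi)$ under $\QQ$.
It is translation invariant if $\mc R_\QQ(\ell+m)=\mc R_\QQ(\ell)+m$, and positive
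homogeneous if $\mc R_\QQ(s\ell)=s\mc R_\QQ(\ell)$, for all $\QQ\in\mc M$,
$\ell\in\mc L_0$, $m\in\R$ and $s\ge0$.
\end{definition}

\begin{definition}[Standard risk coefficient]
For $\mu,w\in\R^n$ and $\Sigma\in\PSD$ with $w^\top\Sigma w>0$, set
\[
  \alpha(\mu,\Sigma,w)=\sup_{\QQ\in\mc C(\mu,\Sigma)}
  \mc R_\QQ\bigg(-\frac{w^\top(\xi-\mu)}{\sqrt{w^\top\Sigma w}}\bigg).
\]
\end{definition}

Given a law-invariant family and a real random variable $X$, we write
$\varrho(X)$ for the common value of $\mc R_\QQ(\ell)$ over all pairs $(\QQ,\ell)$
for which $\ell(\xi)$ is distributed as $X$. One such pair is the distribution
of $Xe_1$ together with $\ell(\xi)=\xi_1$. The case $\rho=0$ of
Proposition~\ref{prop:projection} now gives \cite[Proposition~4]{NSFK}.

\begin{corollary}[Constancy of the standard risk coefficient]\label{cor:alpha}
If the family of risk measures is law-invariant and $\mc S$ is stable, then
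$\alpha(\mu,\Sigma,w)$ always equals $\alpha=\sup_{Z\in\mc Z}\varrho(Z)$.
\end{corollary}

The case of general $\rho$ gives the main theorem.

\begin{theorem}[{Gelbrich risk formula \cite[Theorem~5]{NSFK}}]\label{thm:main}
Let $\{\mc R_\QQ\}_{\QQ\in\mc M}$ be law-invariant, translation invariant and
positive homogeneous, let $\mc S$ be stable, and suppose that
$0\le\alpha<\infty$. For all $\hmu,w\in\R^n$, $\hS\in\PSD$ and $\rho\ge0$ we then have
\begin{equation}\label{eq:main}
  \sup_{\QQ\in\mc G_\rho(\hmu,\hS)}\mc R_\QQ(-w^\top\xi)
  =-\hmu^\top w+\alpha\sqrt{w^\top\hS w}+\rho\sqrt{1+\alpha^2}\,\|w\|.
\end{equation}
If, moreover, $\mc S$ is generated by a Gaussian nominal distribution $\hP$ with
$\hS\succ0$, then the Wasserstein risk has the same value.
\end{theorem}

\subsection{Worst-Case Moments and Negative Coefficients}

In \cite[Proposition~6]{NSFK}, the worst-case moments are computed from the
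optimal Lagrange multipliers when $\alpha>0$ and $\hS\succ0$. We can read them off
from the equality case of the Cauchy--Schwarz inequality instead.

\begin{corollary}[Worst-case moments]\label{cor:moments}
In the setting of Theorem~\ref{thm:main}, let $w^\top\hS w>0$. Every distribution
attaining the supremum in \eqref{eq:main} has mean $\mu^\star$ and covariance
matrix $T\hS T$, where
\[
  \mu^\star=\hmu-\frac{\rho\,w}{\sqrt{1+\alpha^2}\,\|w\|}
  \qquad\text{and}\qquad
  T=I+\frac{\rho\,\alpha\,ww^\top}{\sqrt{1+\alpha^2}\,\|w\|\sqrt{w^\top\hS w}}.
\]
\end{corollary}

The coefficient $\alpha$ is negative, for example, for a quantile below the median
under Gaussian structure. The maximization over the moments in \cite{NSFK} is
then non-convex, and this case is excluded there. In our proof it merely
brings the straight edge of $\mc D$ into play.

\begin{corollary}[Negative standard risk coefficients]\label{cor:negative}
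In the setting of Theorem~\ref{thm:main}, suppose instead that $-\infty<\alpha<0$.
If $(1+\alpha^2)\,w^\top\hS w\ge\alpha^2\rho^2\|w\|^2$, then \eqref{eq:main} still
holds. Otherwise, the Gelbrich risk equals
$-\hmu^\top w+(\rho^2\|w\|^2-w^\top\hS w)^{1/2}$.
\end{corollary}

\appendix

\section{Proofs of Section~\ref{sec:geometry}}

We use the polar decomposition \cite[Theorem~7.3.1]{HJ} in the following form:
if $k\ge n$, then every $X\in\R^{n\times k}$ equals $(XX^\top)^\half U$ for some
$U\in\R^{n\times k}$ with $UU^\top=I$.

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Put $P=(\hS^\half\Sigma\hS^\half)^\half$. By the polar decomposition, the feasible
matrices are exactly $A=\Sigma^\half U$ with $UU^\top=I$, and we can write
$B=\hS^\half V$ and $\hS^\half\Sigma^\half=PO$ with $VV^\top=OO^\top=I$. The
Cauchy--Schwarz inequality gives
\[
  \Tr[B^\top A]=\Tr[V^\top POU]\le\|P^\half V\|_F\,\|P^\half OU\|_F=\Tr[P],
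\]
with equality for $U=O^\top V$. Now use
$\|A-B\|_F^2=\Tr[\Sigma+\hS]-2\Tr[B^\top A]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:projection}]
Put $v=-w$. As $\|\hS^\half v\|=\sh$, multiplying $\hS^\half$ on the right by a
suitable orthogonal matrix yields $B\in\R^{n\times n}$ with
\[
  BB^\top=\hS\qquad\text{and}\qquad B^\top v=\sh\,e_1.
\]

Let $\QQ\in\mc G_\rho(\hmu,\hS)$ have mean $\mu$ and covariance matrix $\Sigma$, and
let $A$ attain the minimum in Lemma~\ref{lem:factor}. The loss $v^\top\xi$ has mean
$m=v^\top\mu$ and standard deviation $s=\|A^\top v\|$. It is thus distributed as
$m+sZ$, where $Z=(v^\top\xi-m)/s\in\mc Z$ if $s>0$, and $Z\in\mc Z$ is arbitrary if
$s=0$. Moreover, $(m,s)\in\mc D$, because the triangle and Cauchy--Schwarz
inequalities give
\begin{equation}\label{eq:chain}
\begin{aligned}
  (m-\mh)^2+(s-\sh)^2
  &\le\big(v^\top(\mu-\hmu)\big)^2+\|(A-B)^\top v\|^2\\
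  &\le\|v\|^2\big(\|\mu-\hmu\|^2+\|A-B\|_F^2\big)\le\rho^2\|v\|^2.
\end{aligned}
\end{equation}

Conversely, let $(m,s)\in\mc D$ and $Z\in\mc Z$, and let $\zeta_1,\dots,\zeta_n$ be
independent copies of $Z$. The distribution of each $\zeta_ie_i$ is an affine
pushforward of a member of $\mc S$. By stability, $\zeta=\sum_i\zeta_ie_i$ and all its
affine images in $\R^n$ have distributions in $\mc S$. Put $u=v/\|v\|^2$. (If $v=0$,
then $m=\mh=s=\sh=0$, and we put $u=0$.) Define
\begin{equation}\label{eq:update}
  \mu=\hmu+(m-\mh)\,u,\qquad A=B+(s-\sh)\,ue_1^\top,\qquad \xi=\mu+A\zeta.
\end{equation}
Then $v^\top\mu=m$ and $A^\top v=se_1$, so that $v^\top\xi=m+s\zeta_1$. As $\zeta$ has
mean $0$ and covariance matrix $I$, the vector $\xi$ has mean $\mu$ and covariance
matrix $AA^\top$. Its distribution lies in $\mc G_\rho(\hmu,\hS)$, because
Lemma~\ref{lem:factor} gives
\[
  \GG^2\big((\mu,AA^\top),(\hmu,\hS)\big)
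  \le\big((m-\mh)^2+(s-\sh)^2\big)\|u\|^2\le\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wasserstein}]
Let $\QQ\in\mc S$ have mean $\mu$ and covariance matrix $\Sigma$, and abbreviate
$g=\GG((\mu,\Sigma),(\hmu,\hS))$. Given any coupling of $\xi\sim\QQ$ and
$\hxi\sim\hP$, let $A$ and $B$ be the first and the last $n$ rows of the square
root of the $2n\times2n$ covariance matrix of $(\xi,\hxi)$. Then $AA^\top=\Sigma$,
$BB^\top=\hS$, and $\xi-\hxi$ has covariance matrix $(A-B)(A-B)^\top$.
Lemma~\ref{lem:factor} with $k=2n$ yields
\[
  \EE\|\xi-\hxi\|^2=\|\mu-\hmu\|^2+\|A-B\|_F^2\ge g^2.
\]
Hence $\WW(\QQ,\hP)\ge g$, which proves the inclusion.

If $\hP$ generates $\mc S$, then we may take $\xi=T\hxi+b$ with $T\in\PSD$ and
$b\in\R^n$. In this case $\Sigma=T\hS T$, so
$(\hS^\half\Sigma\hS^\half)^\half=\hS^\half T\hS^\half$. The reverse inclusion follows from
\[
  g^2=\|\mu-\hmu\|^2+\Tr\big[(T-I)\hS(T-I)\big]=\EE\|\xi-\hxi\|^2\ge\WW^2(\QQ,\hP).
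  \qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:risk}}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
If $\mc Z$ is empty, then so is $\mc C(\mu,\Sigma)$, and both suprema are $-\infty$.
Otherwise, apply Proposition~\ref{prop:projection} to $\mc G_0(\mu,\Sigma)$, which
equals $\mc C(\mu,\Sigma)$ by Lemma~\ref{lem:factor}. Here $\mc D$ is the single
point $(-w^\top\mu,\sqrt{w^\top\Sigma w})$, so the distributions of the standardized
loss are exactly those of the members of $\mc Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\alpha$ is finite, $\mc Z$ is non-empty. Translation invariance and positive
homogeneity give $\varrho(m+sZ)=m+s\varrho(Z)$ for $s\ge0$. By
Proposition~\ref{prop:projection} and Corollary~\ref{cor:alpha}, therefore,
\begin{equation}\label{eq:planar}
  \sup_{\QQ\in\mc G_\rho(\hmu,\hS)}\mc R_\QQ(-w^\top\xi)
  =\sup_{(m,s)\in\mc D}\,\sup_{Z\in\mc Z}\big(m+s\varrho(Z)\big)
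  =\sup_{(m,s)\in\mc D}(m+\alpha s).
\end{equation}
On the full disc with center $(\mh,\sh)$ and radius $\rho\|w\|$, the function
$m+\alpha s$ has maximum $\mh+\alpha\sh+\rho\sqrt{1+\alpha^2}\,\|w\|$, attained only at
\[
  (m^\star,s^\star)=(\mh,\sh)+\frac{\rho\|w\|}{\sqrt{1+\alpha^2}}\,(1,\alpha).
\]
Since $\alpha\ge0$, we have $s^\star\ge0$, so this point lies in $\mc D$. This
proves \eqref{eq:main}. The claim about the Wasserstein risk follows from
Theorem~\ref{thm:wasserstein}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Let $\QQ$ attain the supremum, and define $\mu$, $A$, $m$ and $s$ as in the first
half of the proof of Proposition~\ref{prop:projection}. The risk under $\QQ$ is
at most $m+\alpha s$, which forces $(m,s)=(m^\star,s^\star)$. Hence equality holds
throughout \eqref{eq:chain}. Since $B^\top v=\sh e_1\ne0$, equality in the first
step means that $A^\top v=se_1$. Equality in the second step means that $\mu-\hmu$
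and all columns of $A-B$ are multiples of $v$. Thus $\mu$ and $A$ are given by
\eqref{eq:update}. Substituting $(m^\star,s^\star)$ and $e_1^\top=v^\top B/\sh$ there
gives $\mu=\mu^\star$ and $A=TB$, whence $AA^\top=T\hS T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:negative}]
The identity \eqref{eq:planar} holds for every finite $\alpha$. The stated
inequality is equivalent to $s^\star\ge0$, and in this case the proof of
\eqref{eq:main} is unchanged. If $s^\star<0$, then the segment from any point of
$\mc D$ to $(m^\star,s^\star)$ stays in the full disc and meets the line $s=0$, and
$m+\alpha s$ does not decrease along it. The supremum in \eqref{eq:planar} is
therefore the largest $m$ with $(m,0)\in\mc D$, namely
$\mh+(\rho^2\|w\|^2-\sh^{\,2})^{1/2}$.
\end{proof}

\end{document}
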